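\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\skm}{\sigma_{\mathbf{k},\mathbf{M}}}

\title{A note on recovering Haar wavelet coefficients from subsampled Fourier measurements, one frequency band at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Adcock, Hansen and Roman \cite{AHRNote} on the recovery of Haar coefficients that are sparse in levels from multilevel-subsampled Fourier measurements. The proof treats each frequency band separately, by a one-sided version of an entropy argument of Burstein, Iosevich and Krause \cite{BIK}. It constructs no dual certificate, and the only probabilistic results it quotes are the inequalities of Markov and Jensen. It also gives a stronger conclusion: with no more samples, a single draw of the frequencies works for all signals, and the error bound holds in the $\ell^1$ norm of the coefficients.
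\end{abstract}

\section{Introduction}

The wavelet coefficients of a typical signal are not equally sparse at all scales, and a Fourier sampling scheme can take advantage of this by giving each dyadic frequency band its own number of samples \cite{AHRQuest}. For the one-dimensional Haar basis, Adcock, Hansen and Roman \cite{AHRNote} showed how many samples suffice. If scale $l$ has $k_l$ significant coefficients, then $\ell^1$ minimization succeeds once band $j$ receives $\sum_l 2^{-|j-l|/2} k_l$ samples, up to two logarithmic factors.

Their proof checks the hypotheses of the general multilevel theorem of \cite{AHPR}, and most of the work lies in that theorem. There a dual certificate is built by a variant of the golfing scheme \cite{Gross,CP}, using a Bernoulli sampling model and several concentration estimates for random vectors and matrices. Boyer, Bigot and Weiss \cite[Cor.~4.4]{BBW} give a more direct golfing proof of a similar statement, for independent draws and noiseless, exactly sparse signals. Related bounds are obtained in \cite{ABB} for coefficients with random signs. Li and Adcock \cite{LA} prove a guarantee for all signals at once through the restricted isometry property in levels. Their coupling between scales decays faster, but their condition has more logarithmic factors and, for unweighted $\ell^1$ minimization, the factor $\max_{j,l} k_j/k_l$.

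This note proves the theorem of \cite{AHRNote} from first principles. The main observation is that no multilevel probabilistic estimate is needed. It is enough to know that, in each band, the samples control the energy of the whole band up to a small $\ell^1$ error. Parseval's identity then joins the bands together. We prove the single-band estimate with the method of Burstein, Iosevich and Krause \cite{BIK,BIK2}, who obtained sharp restricted isometry bounds by approximating with exponential weights and charging all accuracies to one entropy budget. We need only a one-sided bound, up to a constant factor, and for this their encoding procedure can be replaced by a minimization over integer vectors. This shortcut and the reduction to single bands are, to our knowledge, the new parts of the argument.

\section{Preliminaries}

We keep the notation of \cite{AHRNote}. Let $n = 2^r$ with $r \geq 1$. For $x = \{x(t)\}_{t=0}^{n-1} \in \bbC^n$, set
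\[
\cF x(\omega) = \frac{1}{\sqrt{n}} \sum_{t=0}^{n-1} x(t) \E^{2\pi \I \omega t/n}, \qquad \omega = -n/2+1,\ldots,n/2,
\]
and let $F$ be the unitary matrix of this transform. The Haar basis is made up of the constant vector $\psi = n^{-1/2}$ and the wavelets $\phi_{l,p}$, for $0 \leq l < r$ and $0 \leq p < 2^l$. Here $\phi_{l,p}(t)$ equals $2^{(l-r)/2}$ on the first half of the interval $p2^{r-l} \leq t < (p+1)2^{r-l}$, equals $-2^{(l-r)/2}$ on the second half, and vanishes elsewhere. Let $\Phi$ be the unitary matrix with these columns. Level $0$ consists of $\psi$ and $\phi_{0,0}$, and level $l \geq 1$ of the $2^l$ wavelets $\phi_{l,p}$. The part of a coefficient vector $c$ in level $l$ is written $c^{(l)}$, and $\mathbf{M}$ stands for this division into levels.

The frequencies are partitioned into the bands $W_0 = \{0,1\}$ and
\[
W_j = \{-2^j+1,\ldots,-2^{j-1}\} \cup \{2^{j-1}+1,\ldots,2^j\}, \qquad j = 1,\ldots,r-1.
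\]
Let $\Omega_j$ be a uniformly random subset of $W_j$ with $m_j$ elements, and let $\Omega = \Omega_0 \cup \cdots \cup \Omega_{r-1}$. The measurement matrix is $A = P_\Omega F$, where $P_T$ denotes restriction to an index set $T$.

\begin{remark}
We write $a \lesssim b$, or $b \gtrsim a$, when $a \leq Cb$ for an absolute constant $C$. Logarithms are natural unless a base is shown.
\end{remark}

\section{Main theorem}

Fix nonnegative integers $\mathbf{k} = (k_0,\ldots,k_{r-1})$ with sum $k \geq 1$. Call a set $S$ of coefficient indices \emph{admissible} if it has at most $k_l$ elements in level $l$, for every $l$. The best $(\mathbf{k},\mathbf{M})$-term approximation error of $c \in \bbC^n$ is
\[
\skm(c)_1 = \min \{ \|P_{S^c} c\|_1 : S \text{ admissible} \}.
\]
Given $y = Ax + e$ with $\|e\|_2 \leq \eta$, the signal is reconstructed by solving
\begin{equation}\label{eq:bp}
\min_{z \in \bbC^n} \|\Phi^* z\|_1 \quad \text{subject to} \quad \|y - Az\|_2 \leq \eta .
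\end{equation}
Finally, put
\[
d_{jl} = 2^{-|j-l|/2}, \qquad s_j = \sum_{l=0}^{r-1} d_{jl} k_l, \qquad E = \max_{0 \leq j < r} \frac{|W_j|}{m_j}.
\]

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $\epsilon \in (0,1)$, and suppose that for each $j = 0,\ldots,r-1$ either $m_j = |W_j|$ or
\begin{equation}\label{eq:mj}
m_j \geq C s_j \left( \log(2k)\log(n) + \log(\epsilon^{-1}) \right).
\end{equation}
Then, with probability exceeding $1-\epsilon$, simultaneously for all $x \in \bbC^n$, $\eta \geq 0$ and $\|e\|_2 \leq \eta$, every minimizer $\hat{x}$ of \eqref{eq:bp} satisfies
\begin{equation}\label{eq:err}
\|x - \hat{x}\|_2 \leq \|\Phi^*(x - \hat{x})\|_1 \leq C \eta \sqrt{Ek} + 4\, \skm(\Phi^* x)_1 .
\end{equation}
If every band is fully sampled, the probability is $1$.
\end{theorem}

The theorem of \cite{AHRNote} assumes that $\epsilon \leq \E^{-1}$ and $m_j \gtrsim s_j \log(\epsilon^{-1}) \log(n)$. It asserts that, for a fixed $x$,
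\begin{equation}\label{eq:orig}
\|x - \hat{x}\|_2 \lesssim \eta \sqrt{D}\,(1 + E\sqrt{k}) + \skm(\Phi^* x)_1, \qquad D = 1 + \frac{\sqrt{\log_2(6\epsilon^{-1})}}{\log_2(4En\sqrt{k})},
\end{equation}
with probability exceeding $1 - k\epsilon$, and with probability $1$ under full sampling.\footnote{In the preprint of \cite{AHRNote} the objective in \eqref{eq:bp} is printed as $\|\Phi z\|_1$. The norm of the Haar coefficients is meant; compare \cite[Cor.~2.11]{LA}. The band size $|W_j|$ appears there as $N_j - N_{j-1}$.} This follows from Theorem \ref{t:main}. If $k\epsilon > 1$, the probability bound $1-k\epsilon$ says nothing. Otherwise $\log(2k) \leq 2\log(\epsilon^{-1})$, so the bracket in \eqref{eq:mj} is at most $4\log(\epsilon^{-1})\log(n)$ and Theorem \ref{t:main} applies. Since $D,E \geq 1$, the bound \eqref{eq:err} implies \eqref{eq:orig}.

\section{Proof of Theorem \ref{t:main}}

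\subsection{Setup}

Let $U = F\Phi$, a unitary matrix. We shall show that, with the stated probability,
\begin{equation}\label{eq:nsp}
\|P_S h\|_1 \leq C' \sqrt{Ek}\, \|P_\Omega U h\|_2 + \tfrac14 \|h\|_1 \qquad \text{for all $h \in \bbC^n$ and all admissible $S$},
\end{equation}
where $C'$ is an absolute constant. This is a robust null space property, and it yields \eqref{eq:err} by the usual argument \cite[Chap.~4]{FR}, which we recall. Let $c = \Phi^* x$ and $h = \Phi^*(\hat{x} - x)$, and let $S$ attain $\sigma = \skm(c)_1$. Both $x$ and $\hat{x}$ are feasible, so $\|P_\Omega U h\|_2 \leq 2\eta$. Minimality gives $\|c + h\|_1 \leq \|c\|_1$, and hence $\|P_{S^c} h\|_1 \leq \|P_S h\|_1 + 2\sigma$ by the triangle inequality. Therefore
\[
\|h\|_1 \leq 2\|P_S h\|_1 + 2\sigma \leq 4C' \eta \sqrt{Ek} + \tfrac12 \|h\|_1 + 2\sigma .
\]
Since $\|x - \hat{x}\|_2 = \|h\|_2 \leq \|h\|_1$, this proves \eqref{eq:err}.

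To obtain \eqref{eq:nsp} we need the decay of $U$ away from its diagonal blocks, and a sampling inequality for a single band. We take these in turn.

\subsection{The blocks $U_{jl}$}

Let $U_{jl}$ be the submatrix of $U$ with rows in $W_j$ and columns in level $l$. Both estimates in the next lemma are due to \cite{AHRNote}. We derive them from one pointwise bound.

\begin{lemma}\label{l:blocks}
The entries of $U_{jl}$ have modulus at most $4 d_{jl} |W_j|^{-1/2}$, and $\|U_{jl}\|_2 \leq 4 d_{jl}$.
\end{lemma}

\begin{proof}
Let $\omega \in W_j$, $\zeta = \E^{2\pi \I \omega/n}$ and $b = n2^{-l-1}$. By definition,
\[
\cF\phi_{l,p}(\omega) = \E^{2\pi \I \omega p/2^l} \beta_l(\omega), \qquad \beta_l(\omega) = \frac{2^{l/2}}{n} (1 - \zeta^b) \sum_{t=0}^{b-1} \zeta^t .
\]
If $l \geq j$, then $|1 - \zeta^b| \leq \pi 2^{j-l}$ and the sum has modulus at most $b$. If $l < j$, then $|1 - \zeta^b| \leq 2$ and the sum has modulus at most $2/|1 - \zeta| \leq n/(2|\omega|) \leq n2^{-j}$. In both cases
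\[
|\beta_l(\omega)|^2 \leq 4 \cdot 2^{-l-2|j-l|}.
\]
As $|W_j| \leq 2^{j+1}$, this is at most $8 d_{jl}^2/|W_j|$. The latter bound also holds for $|\cF\psi(\omega)|^2$, with $l = 0$, because $\cF\psi$ is the indicator of $\{0\}$. This proves the first claim. It also proves the second for $l = 0$, by taking the Frobenius norm of the two columns.

Let $l \geq 1$. The band $W_j$ is covered by $2^{1+|j-l|}$ runs of $2^l$ consecutive integers. Parseval's identity on each run gives
\[
\|U_{jl} z\|_2^2 = \sum_{\omega \in W_j} |\beta_l(\omega)|^2 \Big| \sum_{p=0}^{2^l-1} z_p \E^{2\pi \I \omega p/2^l} \Big|^2 \leq 4 \cdot 2^{-l-2|j-l|} \cdot 2^{1+|j-l|} \cdot 2^l \|z\|_2^2 = 8 d_{jl}^2 \|z\|_2^2 . \qedhere
\]
\end{proof}

\subsection{Sampling in a single band}

Let $\Gamma$ be a finite set and let $a_1,\ldots,a_N \in [-1,1]^\Gamma$. For an integer $\nu \geq 1$ and $z \in \bbZ^\Gamma$, define the weighted average
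\begin{equation}\label{eq:g}
g_{\nu,z} = \frac{\sum_{i} \exp(2^{-\nu} \langle z, a_i \rangle)\, a_i}{\sum_{i} \exp(2^{-\nu} \langle z, a_i \rangle)} \in \bbR^\Gamma .
\end{equation}
We first show that short integer vectors $z$ suffice to approximate any convex combination of the $a_i$. This is our form of the entropy budget of \cite{BIK}. The device of telescoping penalized minima comes from van Handel's interpolation method \cite{vH}.

\begin{lemma}\label{l:approx}
For every $f$ in the convex hull of $a_1,\ldots,a_N$, there are $z_1,z_2,\ldots \in \bbZ^\Gamma$ such that
\[
\|f - g_{\nu,z_\nu}\|_\infty \leq 2^{-\nu} \quad \text{for all } \nu \geq 1, \qquad \sum_{\nu \geq 1} 4^{-\nu} \|z_\nu\|_1 \leq 4 \log N .
\]
\end{lemma}

\begin{proof}
For $w \in \bbR^\Gamma$ let $H(w) = \log \sum_i \exp \langle w, a_i - f \rangle$. Then $H(0) = \log N$, and $H \geq 0$ because at least one exponent is nonnegative. Also $\nabla H(2^{-\nu} z) = g_{\nu,z} - f$. Each second derivative $\partial_\omega^2 H$ is a weighted variance of the numbers $a_i(\omega) \in [-1,1]$, and so is at most $1$. Choose $z_\nu$ to attain
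\[
\lambda_\nu = \min_{z \in \bbZ^\Gamma} \left\{ H(2^{-\nu} z) + \tfrac12 4^{-\nu} \|z\|_1 \right\} \in [0, \log N].
\]
Changing coordinate $\omega$ of $z_\nu$ by $\pm 1$ cannot lower the objective. By Taylor's theorem,
\[
0 \leq \pm 2^{-\nu} (g_{\nu,z_\nu} - f)(\omega) + \tfrac12 4^{-\nu} + \tfrac12 4^{-\nu},
\]
which is the first claim. Taking $z = 2z_\nu$ in the definition of $\lambda_{\nu+1}$ gives $\lambda_{\nu+1} \leq \lambda_\nu - \frac14 4^{-\nu} \|z_\nu\|_1$. Summing over $\nu$ gives the second claim.
\end{proof}

The next lemma is the only probabilistic step. It is a one-sided counterpart, for an arbitrary bounded matrix, of the restricted isometry estimate of \cite{BIK}. The proof is a weighted union bound over level sets of the $g_{\nu,z}$. Level sets were used for such estimates in \cite{Bourgain,HR}. As in \cite{BIK}, a second independent sample, in the manner of \cite{VC}, limits the number of coordinates involved.

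\begin{lemma}\label{l:sample}
Let $V$ be a complex matrix with $n$ columns, rows indexed by a finite set $W$, and entries of modulus at most $1$. Let $\Lambda \subseteq W$ be uniformly random of size $q \geq 1$, and let $\rho,\delta \in (0,1/2]$. With probability at least $1 - \delta$, every $u \in \bbC^n$ satisfies
\begin{equation}\label{eq:sample}
\frac{\|Vu\|_2^2}{|W|} \lesssim \frac{\|P_\Lambda V u\|_2^2}{q} + \left( \rho + \frac{\log(n)\log(\rho^{-1}) + \log(\delta^{-1})}{q} \right) \|u\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_1,\ldots,a_{4n}$ be the real and imaginary parts of the columns of $V$, together with their negatives. Let $\Lambda'$ be an independent copy of $\Lambda$, and put $\Gamma = \Lambda \cup \Lambda'$, so that $|\Gamma| \leq 2q$. Define $g_{\nu,z}$ by \eqref{eq:g} from the restrictions of the $a_i$ to $\Gamma$. The sets
\[
B_{\nu,z} = \{ \omega \in \Gamma : |g_{\nu,z}(\omega)| > 2 \cdot 2^{-\nu} \}
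\]
depend on the two samples only through $\Gamma$.

By symmetry, $\Lambda$ is a uniformly random $q$-element subset of $\Gamma$ when $\Gamma$ is given. It therefore misses a fixed $T \subseteq \Gamma$ with probability at most $(1 - q/|\Gamma|)^{|T|} \leq 2^{-|T|}$. Summing over all subsets $T$ of a fixed $B \subseteq \Gamma$ gives $\bbE[2^{|B \setminus \Lambda|} \mid \Gamma] \leq (3/2)^{|B|}$, and hence
\[
\bbE[\E^{-|B \cap \Lambda|} \mid \Gamma] \leq \bbE[2^{-|B \cap \Lambda|} \mid \Gamma] \leq (3/4)^{|B|} \leq \E^{-|B|/4}.
\]
Moreover $\sum_{z \in \bbZ^\Gamma} \rho^{\|z\|_1} = \big( \frac{1+\rho}{1-\rho} \big)^{|\Gamma|} \leq (1+4\rho)^{2q} \leq \E^{8\rho q}$. Thus the random variable
\[
Y = \sum_{\nu \geq 1} \sum_{z \in \bbZ^\Gamma} \E^{-\nu} \rho^{\|z\|_1} \exp\left( \tfrac14 |B_{\nu,z}| - |B_{\nu,z} \cap \Lambda| \right)
\]
has $\bbE Y \leq \E^{8\rho q}$. By the inequalities of Jensen and Markov, with probability at least $1 - \delta$ the set $\Lambda$ satisfies
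\begin{equation}\label{eq:good}
\bbE[\log Y \mid \Lambda] \leq \log \bbE[Y \mid \Lambda] \leq 8\rho q + \log(\delta^{-1}).
\end{equation}

Fix such a $\Lambda$, and then any $f \in \bbR^W$ in the convex hull of the $a_i$. For each value of $\Lambda'$, apply Lemma \ref{l:approx} to $P_\Gamma f$ and write $B_\nu = B_{\nu,z_\nu}$. No term of $Y$ exceeds $Y$, so
\begin{equation}\label{eq:level}
\tfrac14 |B_\nu| \leq |B_\nu \cap \Lambda| + \|z_\nu\|_1 \log(\rho^{-1}) + \nu + \log Y .
\end{equation}
A point $\omega \in \Gamma$ lies in $B_\nu$ if $2^{-\nu} < |f(\omega)|/3$, and only if $2^{-\nu} < |f(\omega)|$. As $|f(\omega)| \leq 1$, it follows that
\[
\tfrac{1}{36} f(\omega)^2 \leq \sum_{\nu \,:\, \omega \in B_\nu} 4^{-\nu} \leq \tfrac43 f(\omega)^2 .
\]
Multiply \eqref{eq:level} by $4^{-\nu}$ and sum over $\nu \geq 1$. Since $\Lambda' \subseteq \Gamma$, we obtain
\[
\tfrac{1}{144} \|P_{\Lambda'} f\|_2^2 \leq \tfrac43 \|P_\Lambda f\|_2^2 + 4\log(4n)\log(\rho^{-1}) + \tfrac49 + \tfrac13 \log Y .
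\]
Averaging over $\Lambda'$, and using \eqref{eq:good} and $n \geq 2$, gives
\[
\frac{q}{|W|} \|f\|_2^2 \lesssim \|P_\Lambda f\|_2^2 + \rho q + \log(n)\log(\rho^{-1}) + \log(\delta^{-1}).
\]
By homogeneity we may assume in \eqref{eq:sample} that $\|u\|_1 = 1/2$. The real and imaginary parts of $Vu$ then lie in the convex hull of the $a_i$. Apply the last inequality to both, add, and divide by $q$.
\end{proof}

\subsection{Final arguments}

It remains to prove \eqref{eq:nsp}. Let $\gamma \in (0,1]$ be an absolute constant, to be chosen below, and take $\rho = \gamma^2/(2k)$ and $\delta = \epsilon/n$. For each band that is not fully sampled, apply Lemma \ref{l:sample} with $\Lambda = \Omega_j$ and
\[
V = \tfrac14 |W_j|^{1/2} \left( d_{j0}^{-1} U_{j0} \,\big|\, \cdots \,\big|\, d_{j,r-1}^{-1} U_{j,r-1} \right).
\]
The entries of $V$ have modulus at most $1$ by Lemma \ref{l:blocks}. Since $0 < s_j \leq k$, condition \eqref{eq:mj} makes the bracket in \eqref{eq:sample} at most $\gamma^2/s_j$, provided $C$ is large enough in terms of $\gamma$. Given $h \in \bbC^n$, the vector $u$ with $u^{(l)} = d_{jl} h^{(l)}$ has $Vu = \frac14 |W_j|^{1/2} P_{W_j} U h$. Hence, with probability at least $1 - r\delta > 1 - \epsilon$,
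\begin{equation}\label{eq:band}
\|P_{W_j} U h\|_2 \lesssim \sqrt{E}\, \|P_{\Omega_j} U h\|_2 + \frac{\gamma}{\sqrt{s_j}} \sum_{l=0}^{r-1} d_{jl} \|h^{(l)}\|_1 \qquad \text{for all $h$ and $j$}.
\end{equation}
The implied constant does not depend on $\gamma$. In a fully sampled band \eqref{eq:band} is trivial, so it holds with probability $1$ if all bands are fully sampled.

Now let $S$ be admissible. Choose $v$ supported on $S$ with $\|v\|_\infty \leq 1$ and $\langle h, v \rangle = \|P_S h\|_1$. Every row and column of $(d_{jl})$ has sum less than $6$, so Lemma \ref{l:blocks} and the Cauchy--Schwarz inequality give
\[
\|P_{W_j} U v\|_2 \leq 4 \sum_{l=0}^{r-1} d_{jl} \sqrt{k_l} \leq 4\sqrt{6 s_j}.
\]
Using the unitarity of $U$, then \eqref{eq:band}, and finally Cauchy--Schwarz with $\sum_j s_j \leq 6k$, we find
\begin{align*}
\|P_S h\|_1 = \sum_{j=0}^{r-1} \langle P_{W_j} U h, P_{W_j} U v \rangle
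&\lesssim \sqrt{E} \sum_{j=0}^{r-1} \sqrt{s_j}\, \|P_{\Omega_j} U h\|_2 + \gamma \sum_{j,l=0}^{r-1} d_{jl} \|h^{(l)}\|_1 \\
&\leq \sqrt{6Ek}\, \|P_\Omega U h\|_2 + 6\gamma \|h\|_1 .
\end{align*}
For a sufficiently small absolute constant $\gamma$ this is \eqref{eq:nsp}, and Theorem \ref{t:main} is proved. \qed

\end{document}
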